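\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\bar v}
\newcommand{\bT}{\bar\Theta}

\begin{document}

\title{A square-root law for the concavification gap\\ with uncertain time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-concave utility maximization at a random time horizon which is independent of a complete Brownian market and takes at most $n$ values in a fixed interval. Dehm, Nguyen and Stadje showed that passing to the concave envelope of the utility can strictly overstate the value of this problem. We determine the worst-case size of this gap over all such horizons and all non-negative, continuous, non-decreasing utilities of sublinear growth. If the market coefficients are bounded and deterministic, the interest rate is non-negative and the market price of risk is not almost everywhere zero, then the gap is a factor of exact order $\sqrt n$, with constants depending on the market. This holds whether the gap is measured in initial capital or in expected utility. The lower bound comes from a sum of call spreads and a truncated geometric exit time. We also construct a market with a bounded stochastic market price of risk in which the worst-case factor equals $n$ for every $n$.
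\end{abstract}

\noindent{\em Keywords and phrases.} non-concave utility, uncertain time horizon, concave envelope.\\
{\em AMS Classification.} 91G10, 93E20, 60G44.

\section{Introduction}

Since Merton \cite{Merton}, the standard model of dynamic investment has been the maximization of a concave utility of wealth at a known date. Option-type compensation and guarantees destroy concavity. In a complete Brownian market this does little harm, because the utility $U$ can be replaced by its concave envelope $U^c$ without changing the optimal value; see Aumann and Perles \cite{AP}, Carpenter \cite{Carpenter} and Reichlin \cite{Reichlin}.

In this work we ask how much of this concavification principle survives when the date is uncertain.

We first recall the closest literature. Uncertain horizons go back to Yaari \cite{Yaari} and Richard \cite{Richard}, and general concave problems are treated by Blanchet-Scalliet et al.\ \cite{Blanchet} and Bouchard and Pham \cite{BP}. Our starting point is the paper of Dehm, Nguyen and Stadje \cite{DNS}, who combine a non-concave utility with an independent horizon taking $n$ values. They show, under conditions on $U$, that the concavified value is strictly larger than the true one \cite[Proposition 4.4]{DNS}. Their result gives no estimate of the difference, and we know of no later one in terms of $n$. Concavifying each date separately shows that the two values differ by a factor of at most $n$ (Lemma \ref{le:easy}).

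Concavification also fails under portfolio bounds (Dai et al.\ \cite{Dai}) and under transaction costs (Qian and Yang \cite{QY}). For goal-reaching criteria, fixed deadlines are studied by Browne \cite{Browne}, and random deadlines or discounting in \cite{BY,CCP,LSWY}. These works concentrate on the value function and the optimal strategy of a given problem. The classical estimates for convex relaxations, such as those of Aubin and Ekeland \cite{AE}, are additive and grow linearly with the number of constraints.

We obtain three results. The first two concern the market of \cite{DNS}, which has bounded deterministic coefficients on a fixed interval, and their constants depend on that market.

First, the strict inequality of \cite{DNS} can be improved to an unbounded factor. Whenever the market offers a risk premium, there are a utility and an $n$-date horizon for which the concavified value is at least $c\sqrt n$ times the true one.

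Second, no larger order is possible. For every continuous, non-decreasing utility of sublinear growth and every $n$-date horizon, the true value with capital $C\sqrt n\,x$ is at least the concavified value with capital $x$. The constant depends neither on the utility nor on the dates and their probabilities.

Third, the square root is not a consequence of completeness. In a complete market whose market price of risk switches between $0$ and $1$ at stopping times, the trivial factor $n$ is optimal.

The heuristic reason for the square root is as follows. To earn $U^c$ rather than $U$ at a given date, the investor must bet her way to a point where the two functions agree. Suppose she does so only when this costs at most a fraction $\varepsilon$ of her future prospects. After a random shift of her wealth path, about $\varepsilon n$ dates qualify, at a total cost of about $\varepsilon^2n$. This suggests $\varepsilon=n^{-1/2}$. Most of the proof consists in showing that the concavified wealth is close enough to such points for a shift to reach them, which fails for stochastic coefficients.

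Section \ref{se:market} describes the model. Section \ref{se:gap} states the main theorem and reduces the upper bound to a target problem, which Section \ref{se:dpp} treats by dynamic programming. Section \ref{se:example} contains the example for the lower bound, and Section \ref{se:stoch} the stochastic market. Section \ref{se:concl} concludes. Two Gaussian computations are collected in the Appendix.

\section{Financial market and the optimal investment problem}\label{se:market}

\subsection{The financial market}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_u)$. As in \cite{DNS}, a bond and $d$ stocks with invertible volatility matrix are traded. The interest rate $r\ge0$ and the market price of risk $\theta$ are bounded and, unless stated otherwise, deterministic. Under the martingale measure $\QQ$, the process $W^\QQ=W+\int\theta\,du$ is a Brownian motion. We write
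\[
t(u):=\int_0^u|\theta_{u'}|^2du',\qquad
Z_u:=\frac{d\PP}{d\QQ}\Big|_{\cF_u}=\exp\Big(\int_0^u\theta\cdot dW^\QQ-\tfrac12t(u)\Big),
\]
and call $t(u)$ the \emph{market time}. Put $\Theta:=t(T)$, $\bT:=\max\{\Theta,1\}$ and $\varrho:=\int_0^Tr_u\,du$. Throughout, $\cN$ is a standard normal variable and $\Phi$ is its distribution function.

An \emph{$n$-date horizon} is a random time $\tau$, independent of $\cF_T$, with values in a set $\{T_1,\dots,T_n\}$, where $0=T_0<T_1<\dots<T_n\le T$. We set
\[
p_i:=\PP(\tau=T_i),\qquad t_i:=t(T_i),\qquad \Delta_i:=t_i-t_{i-1}.
\]
For a process $X$ we abbreviate $X_{T_i}$ to $X_i$.

\subsection{Utility function}

Let $\cU$ be the set of continuous non-decreasing functions $U:[0,\infty)\to[0,\infty)$ with $U(y)/y\to0$ as $y\to\infty$. We use the following standard properties of the concave envelope; see e.g.\ \cite{Reichlin}. It belongs to $\cU$ and satisfies $U^c(0)=U(0)$. The components of $\{U<U^c\}$ are bounded open intervals, and $U^c$ is affine on each of them. Points where $U=U^c$ are called \emph{contact points}.

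For $y>0$, let $s(y)$ be the left derivative of $U^c$, and let $J(y):=U^c(y)-ys(y)$ be the intercept of the corresponding tangent. Then
\begin{equation}\label{eq:J}
J\text{ is non-decreasing},\qquad 0\le J\le U,\qquad U^c(z)\le J(y)+zs(y)\quad(z\ge0).
\end{equation}
The bound $J\le U$ is clear at contact points. For $y$ in a component $(a,b)$ of $\{U<U^c\}$, it follows from $J(y)=U(a)-as(y)\le U(y)$.

\subsection{Admissible strategies}

A \emph{wealth process} is the value of a self-financing, $(\cF_u)$-adapted strategy, and is required to be non-negative. Its discounted value is a continuous $\QQ$-supermartingale. The problem of \cite{DNS} is
\[
V_\tau(x,U):=\sup_P\EE[U(P_\tau)]=\sup_P\sum_{i=1}^np_i\EE[U(P_i)]\in[0,\infty],
\]
where $P$ ranges over the wealth processes with capital $P_0=x$. We use three elementary facts.

\begin{itemize}
\item[(F1)] A non-negative $\QQ$-supermartingale $(Y_i)_{0\le i\le n}$ for $(\cF_{T_i})$ is dominated at the dates by a discounted wealth process which starts from $Y_0$ and is a true $\QQ$-martingale. This follows from the Doob decomposition and martingale representation.
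\item[(F2)] If $V^0$ is the value for the same $\theta$ and zero interest rate, then monotonicity of $U$ gives $V^0_\tau(x,U)\le V_\tau(x,U)\le V^0_\tau(e^\varrho x,U)$.
\item[(F3)] Take finitely many Wiener integrals over $(T_{i-1},T_i]$, including $\int\theta\cdot dW$. A Wiener integral with an orthogonal integrand yields a uniform variable that is independent of them and of $\cF_{T_{i-1}}$. When $r=0$, we can use it to exchange a payoff $y$ at $T_i$, determined by those integrals and by $\cF_{T_{i-1}}$, for the payoff $b\ge y$ with probability $y/b$ and $0$ otherwise. This probability is the same under $\PP$ and $\QQ$. We call the exchange a \emph{fair bet}.
\end{itemize}

\section{The concavification gap with random time horizon}\label{se:gap}

For a given market, let $\Gamma_n$ and $\Gamma_n'$ be the infima of the numbers $K\ge1$ such that, respectively,
\[
V_\tau(x,U^c)\le V_\tau(Kx,U)\qquad\text{and}\qquad V_\tau(x,U^c)\le K\,V_\tau(x,U)
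\]
hold for all $x>0$, all $U\in\cU$ and all $n$-date horizons $\tau$. Thus $\Gamma_n$ measures the gap in capital and $\Gamma'_n$ measures it in utility. The following is our main result.

\begin{theorem}\label{th:main}
Let $r\ge0$ and $\theta$ be bounded and deterministic.
\begin{itemize}
\item[(i)] There is $C\ge1$, depending only on $\Theta$, such that for all $n$, all $n$-date horizons $\tau$, all $U\in\cU$ and all $x>0$,
\[
V_\tau(x,U^c)\le V_\tau\big(Ce^\varrho\sqrt n\,x,\;U\big).
\]
\item[(ii)] If $\Theta>0$, there is $c>0$, depending only on $\Theta$, such that for every $n$ there are a bounded, piecewise linear $U\in\cU$ and an $n$-date horizon $\tau$ with
\[
V_\tau(1,U^c)\ge\frac{ce^{-\varrho}\sqrt n}{K}\,V_\tau(K,U)>0\qquad\text{for all }K\ge1.
\]
\end{itemize}
In particular, if $\Theta>0$, both $\Gamma_n$ and $\Gamma_n'$ lie between $ce^{-\varrho}\sqrt n$ and $2Ce^\varrho\sqrt n$.
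\end{theorem}

The last assertion follows from (i), (ii) and the first part of the next lemma.

\begin{lemma}\label{le:easy}
For $U\in\cU$, $k\in\mathbb N$ and an $n$-date horizon $\tau$,
\[
V_\tau(kx,U)\le kV_\tau(x,U)\qquad\text{and}\qquad V_\tau(x,U^c)\le V_\tau(nx,U).
\]
Hence $\Gamma_n,\Gamma'_n\le n$. This remains true if $\theta$ is bounded and progressively measurable.
\end{lemma}

\begin{proof}
Let $P$ have capital $kx$. As $\cF_{T_1}$ is atomless, $\Omega$ can be split into $k$ events $A\in\cF_{T_1}$ such that each claim $P_1\one_A$ costs at most $x$. By (F1), each sequence $(P_i\one_A)_{i\ge1}$ can be financed with $x$. Since $U(P_i)\le\sum_AU(P_i\one_A)$, the first inequality follows.

For the second we use the classical fixed-horizon argument \cite{AP,Reichlin}. Let $P$ have capital $x$. Fix $i$ and a component $(a,b)$ of $\{U<U^c\}$, and put $A=\{a<P_i<b\}$. By Lyapunov's convexity theorem, there is an $\cF_{T_i}$-measurable $A'\subset A$ such that $\one_{A'}$ and $\one_A(P_i-a)/(b-a)$ have equal means, both under $\PP$ and under $\QQ$. Replace $P_i$ by $b$ on $A'$ and by $a$ on $A\setminus A'$, for every component. The new claim costs at most $x$ and has expected utility $\EE[U^c(P_i)]$. Now add up the $n$ replicating portfolios.
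\end{proof}

We turn to Theorem \ref{th:main}(i). By (F2) we may assume $r=0$, and we do so until the end of Section \ref{se:dpp}. Constants denoted by $c$ or $C$, with or without a subscript, are positive and depend only on $\Theta$. Those without a subscript may change from line to line.

In the decomposition $U^c(y)=J(y)+ys(y)$, the first term is at most $U(y)$. We isolate the second one in logarithmic coordinates. A \emph{slope function} consists of a non-empty compact set $\cM\subset[0,\infty)$ and a non-increasing $\psi:\mathbb R\to[0,\infty)$ which vanishes on $(\max\cM,\infty)$ and satisfies
\[
\psi(l)=\psi(m(l))\quad\text{for }l\le\max\cM,\qquad\text{where }m(l):=\min\big(\cM\cap[l,\infty)\big).
\]
In particular, $\psi=\psi(0)$ on $(-\infty,0]$. Define
\begin{equation}\label{eq:S}
S:=\sup_X\sum_{i=1}^np_i\EE[X_i\,\psi(\log X_i)]<\infty,
\end{equation}
where $X$ ranges over the strictly positive $\QQ$-martingales with $X_0=1$.

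A choice of \emph{targets} consists of a set $I\subset\{1,\dots,n\}$ and levels $b_i=e^{m_i}$ with $m_i\in\cM$, $i\in I$. The associated target problem pays only when a level is reached:
\begin{equation}\label{eq:F}
F(y):=\sup_Y\sum_{i\in I}p_i\,\psi(m_i)\,b_i\,\PP(Y_i\ge b_i)<\infty,
\end{equation}
where $Y$ ranges over the wealth processes with capital $y$.

\begin{proposition}\label{pr:core}
There is $C_*\ge1$, depending only on $\Theta$, such that for every slope function and every $n$-date horizon the targets can be chosen so that $S\le C_*\sqrt n\,F(1)$.
\end{proposition}

We prove this in Section \ref{se:dpp}, and first deduce the upper bound from it.

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Put $K=2C_*\sqrt n$ and $b_*=4e^\Theta$. After a change of the monetary unit we may assume $x=1/K$. Let $P$ be a wealth process with capital $x$. By (F1), there is a $\QQ$-martingale $X\ge1/2$ with $X_0=1$ and $P_i\le2X_i/K$. With $\bar X_i=\max\{X_i,b_*\}$, \eqref{eq:J} gives
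\begin{equation}\label{eq:tangent}
U^c(P_i)\le J(\bar X_i)+\frac{X_i\,s(\bar X_i)}{C_*\sqrt n}.
\end{equation}
Fix a contact point $b^*\ge b_*$. Let $\cM$ consist of the logarithms of the contact points in $[b_*,b^*]$, and put
\[
\psi(l)=s(\max\{e^l,b_*\})\,\one_{\{e^l\le b^*\}}.
\]
This is a slope function, because $s$ is constant on $(a,b]$ for every component $(a,b)$ of $\{U<U^c\}$. Take the targets given by Proposition \ref{pr:core}.

We claim that $F(b_*)\ge2F(1)$. Let $Y$ have capital $1$ and let $\eta$ be the first time it reaches $b_*$. Since $b_i\ge b_*$, nothing is earned in \eqref{eq:F} before $\eta$. We have $\QQ(\eta\le T)\le1/b_*$ and $\EE^\QQ[Z_T^2]=e^\Theta$, so the Cauchy--Schwarz inequality gives $\PP(\eta\le T)\le1/2$. On $\{\eta\le T\}$, freeze the path of $W$ up to $\eta$. By the strong Markov property, the continuation of $Y$ is a wealth process started from $b_*$ at a deterministic time, and it can be preceded by holding $b_*$ in the bond. Its expected reward is therefore at most $F(b_*)$. This proves the claim.

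Now let $Y$ be any wealth process with capital $b_*$. By \eqref{eq:J}, $U(X_i+b_*+Y_i)\ge J(\bar X_i)$ for all $i$. If $i\in I$ and $X_i<b_i\le Y_i$, then $\bar X_i\le b_i$, and so
\[
U(X_i+b_*+Y_i)\ge U(b_i)=J(b_i)+b_is(b_i)\ge J(\bar X_i)+b_i\psi(m_i).
\]
Hence, for $i\in I$,
\[
U(X_i+b_*+Y_i)\ge J(\bar X_i)+b_i\psi(m_i)\big(\one_{\{Y_i\ge b_i\}}-\one_{\{X_i\ge b_i\}}\big).
\]
Taking expectations and the supremum over $Y$, we obtain
\begin{align*}
V_\tau(1+2b_*,U)&\ge\sum_ip_i\EE[J(\bar X_i)]+F(b_*)-F(1)\ \ge\ \sum_ip_i\EE[J(\bar X_i)]+F(1)\\
&\ge\sum_ip_i\EE\Big[J(\bar X_i)+\frac{X_i\,s(\bar X_i)}{C_*\sqrt n}\one_{\{X_i\le b^*\}}\Big].
\end{align*}
The set of contact points is unbounded, so we can let $b^*\to\infty$. Monotone convergence and \eqref{eq:tangent} give $V_\tau((1+2b_*)Kx,U)\ge\EE[U^c(P_\tau)]$.
\end{proof}

\section{Dynamic programming approach to the target problem}\label{se:dpp}

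This section proves Proposition \ref{pr:core}. Take $I=\{1,\dots,n\}$ and $m_i=m(0)$ for all $i$. One fair bet in the first period, followed by holding the bond, then shows $F(1)\ge\psi(0)$. We may therefore assume
\begin{equation}\label{eq:large}
S>C_0\,\psi(0),
\end{equation}
with $C_0$ as large as we like. We use \eqref{eq:large} twice below, and no other constant in Lemmas \ref{le:profile} and \ref{le:targets} depends on $C_0$.

\subsection{Reduction to deterministic leverage}

A \emph{profile} is a bounded measurable function $w:[0,\infty)\to[0,\infty)$. It defines the wealth process $X^w$ with $X^w_0=1$ and $dX^w_u=X^w_u\,w(t(u))\,\theta_u\cdot dW^\QQ_u$. Put
\[
R^w(t):=\int_0^tw,\qquad\Lambda^w(t):=\frac12\int_0^tw^2,\qquad R^w_i:=R^w(t_i),\qquad\Lambda_i^w:=\Lambda^w(t_i).
\]
With $c_1:=\Phi(-\sqrt{\bT})<1/4$, Lemma \ref{le:gauss} gives
\begin{equation}\label{eq:feasible}
\EE\big[X^w_i\one_{\{\log X^w_i\le\Lambda^w_i\}}\big]\ge c_1e^{R^w_i},
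\qquad\text{and hence}\qquad
\sum_ip_ie^{R^w_i}\psi(\Lambda^w_i)\le S/c_1.
\end{equation}

The first lemma bounds what can still be earned from a given state. It compares with an investor who goes to that state directly.

\begin{lemma}\label{le:tail}
Let $X\ge1/2$ be a $\QQ$-martingale with $X_0=1$, and let $l=\log X$. For $1\le k\le n$,
\[
\sum_{i\ge k}p_i\EE[X_i\psi(l_i)\mid\cF_{T_k}]\le\frac S{c_1}\,X_k\exp\Big(-\sqrt{2l_k^+t_k}\Big)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
The increments of $W$ after $T_k$ are independent of $\cF_{T_k}$ under $\PP$ and under $\QQ$. Freeze the path up to $T_k$. For almost every such path, $l_k\ge-\log2$ is a number, and $X'=X/X_k$ is a positive $\QQ$-martingale on $[T_k,T]$ which depends only on the later increments.

There is a positive $\QQ$-martingale $X''$ on $[0,T_k]$ with $X''_0=1$ and
\[
\EE\big[X''_k\one_{\{\log X''_k\le l_k\}}\big]\ge c_1\exp\sqrt{2l_k^+t_k}.
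\]
Indeed, if $l_k\ge0$ and $t_k>0$, use \eqref{eq:feasible} with the constant profile $\sqrt{2l_k/t_k}$. If $l_k\ge0$ and $t_k=0$, take $X''=1$. If $l_k<0$, stake half of the capital on a fair bet, so that $X''_k$ equals $1/2$ or $3/2$ with equal probabilities.

Insert into \eqref{eq:S} the process which equals $X''$ up to $T_k$ and $X_k''X'$ afterwards. By independence and the monotonicity of $\psi$,
\[
S\ge c_1\exp\Big(\sqrt{2l_k^+t_k}\Big)\sum_{i\ge k}p_i\EE[X_i'\,\psi(l_k+\log X'_i)].\qedhere
\]
\end{proof}

We next extract from a nearly optimal strategy a single path, along which the leverage is almost constant. The underlying idea, that a near-extremal path must almost achieve equality in the Cauchy--Schwarz inequality, is familiar from Moser \cite{Moser}.

\begin{lemma}\label{le:profile}
Under \eqref{eq:large}, there are a number $\bv\ge20$ and a profile $w$, equal to a constant $w_i\ge\bv/2$ on each $(t_{i-1},t_i]$, such that
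\[
\int_0^\infty(w-\bv)^2dt\le C_1\bv\qquad\text{and}\qquad\sum_{i=1}^np_ie^{R^w_i}\psi(\Lambda^w_i-C_1\bv)\ge S/C_1.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: change of num\'eraire.} Replacing $X$ by $(1+X)/2$ in \eqref{eq:S} does not decrease $\psi(\log X_i)$, since $\psi$ is non-increasing and is constant on $(-\infty,0]$. It therefore loses at most a factor $2$. So we can fix $X\ge1/2$ for which the sum in \eqref{eq:S} is at least $S/3$.

Write $dX=X\,v\cdot dW^\QQ$ and $d\widetilde\QQ=X_T\,d\QQ$. Then $\widetilde W=W^\QQ-\int v\,du$ is a $\widetilde\QQ$-Brownian motion. Define the processes
\[
R=\int\theta\cdot v\,du,\qquad\Lambda=\frac12\int|v|^2du,\qquad B=\int\theta\cdot d\widetilde W,\qquad N=\int v\cdot d\widetilde W.
\]
Then $l:=\log X=\Lambda+N$ and $\log Z\le R+B$. Moreover, $\EE[X_iY]=\widetilde\EE[Z_iY]$ for every $\cF_{T_i}$-measurable $Y\ge0$.

\emph{Step 2: control of the noise.} Let $\Xi_k$ be the smallest number $a\ge1$ such that, for all $u\le T_k$ and all integers $j\ge20$,
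\[
|B_u|\le a\qquad\text{and}\qquad|N_u-jB_u|\le\tfrac14\langle N-jB\rangle_u+ja.
\]
The exponential martingale inequality gives, for $a\ge1$,
\[
\widetilde\QQ(\Xi_n>a)\le2e^{-a^2/(2\bT)}+2\sum_{j\ge20}e^{-ja/2}.
\]
Hence $\widetilde\EE[e^{6\Xi_n}]\le C$.

Suppose that $R_k>20t_k$, which forces $t_k>0$. Put $\bv_k=R_k/t_k$ and $D_k=\Lambda_k-R_k^2/(2t_k)$, so that $D_k\ge0$ by the Cauchy--Schwarz inequality. For $j=\lfloor\bv_k\rfloor$ we have
\[
\langle N-jB\rangle_{T_k}=2D_k+(\bv_k-j)^2t_k\le2D_k+\bT.
\]
It follows that
\begin{equation}\label{eq:noise}
\sup_{u\le T_k}|N_u|\le\tfrac12D_k+\bv_k\big(2\Xi_k+\tfrac12\bT\big),
\end{equation}
and therefore
\begin{equation}\label{eq:straight}
2l_kt_k\ge R_k^2+t_kD_k-R_k(4\Xi_k+\bT).
\end{equation}
In particular, $\sqrt{2l_k^+t_k}\ge R_k-4\Xi_k-\bT$. If instead $R_k\le20t_k$, then $\log Z_k\le\Xi_k+20\bT$. In both cases
\begin{equation}\label{eq:Zbound}
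\log Z_k-\sqrt{2l_k^+t_k}\le5\Xi_k+20\bT.
\end{equation}

\emph{Step 3: choice of a path.} For $K\ge1$, let $\chi$ be the first index $k\ge1$ such that
\[
\Xi_k>K\qquad\text{or}\qquad\sqrt{2l_k^+t_k}>R_k+2K,
\]
with $\chi=n+1$ if there is none. On $\{\chi=k\}$, $k\le n$, the left-hand side of \eqref{eq:Zbound} is at most $6\Xi_n+20\bT-K$. If $\Xi_k>K$ this follows from \eqref{eq:Zbound}, and otherwise from $\log Z_k\le R_k+K$. Lemma \ref{le:tail} now yields
\[
\widetilde\EE\Big[\sum_{i\ge\chi}p_iZ_i\psi(l_i)\Big]
\le\frac S{c_1}\,\widetilde\EE\Big[Z_\chi e^{-\sqrt{2l_\chi^+t_\chi}}\,\one_{\{\chi\le n\}}\Big]\le Ce^{-K}S.
\]
Fix $K$, depending only on $\Theta$, such that the last bound is at most $S/12$. The sum over $i<\chi$ then has mean at least $S/4$. Since $Z_i\le e^{R_i+K}$ for $i<\chi$, there is an outcome at which
\[
\sum_{i<\chi}p_ie^{R_i}\psi(l_i)\ge e^{-K}S/4.
\]
We fix this outcome. From now on all quantities are numbers.

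By \eqref{eq:large}, the indices with $R_i\le20\bT+2K$ contribute at most $e^{-K}S/8$ to this sum. Hence there is a last index $q<\chi$ with $R_q>20\bT+2K$, and
\begin{equation}\label{eq:path}
\sum_{i\le q}p_ie^{R_i}\psi(l_i)\ge e^{-K}S/8.
\end{equation}
Put $\bv=\bv_q>20$. As $q<\chi$, we have $\Xi_q\le K$ and $2l_qt_q\le(R_q+2K)^2\le R_q^2+6KR_q$. Thus \eqref{eq:straight} and \eqref{eq:noise} give
\begin{equation}\label{eq:waste}
D_q\le(10K+\bT)\,\bv\qquad\text{and}\qquad\Lambda_i\le l_i+C\bv\quad(i\le q).
\end{equation}

\emph{Step 4: the profile.} For $i\le q$, let $z_i=(R_i-R_{i-1})/\Delta_i$ if $\Delta_i>0$, and $z_i=\bv$ otherwise. The Cauchy--Schwarz inequality gives $\frac12\sum_{k\le i}z_k^2\Delta_k\le\Lambda_i$. In particular,
\[
\sum_{i\le q}(z_i-\bv)^2\Delta_i=\sum_{i\le q}z_i^2\Delta_i-R_q^2/t_q\le2D_q.
\]
Put $w_i=\max\{z_i,\bv/2\}$ for $i\le q$. Put $w_i=\bv$ for $i>q$, and $w=\bv$ after $t_n$. For $i\le q$ we have $|w_i-\bv|\le|z_i-\bv|$, which proves the first assertion. We also have $w_i^2\le z_i^2+(z_i-\bv)^2$. So, by \eqref{eq:waste},
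\[
R^w_i\ge R_i\qquad\text{and}\qquad\Lambda^w_i\le\Lambda_i+D_q\le l_i+C\bv\qquad(i\le q).
\]
The second assertion now follows from \eqref{eq:path}.
\end{proof}

We keep this profile for the rest of the section. Its first property implies
\begin{equation}\label{eq:size}
R^w(t)\le\bv t+\sqrt{C_1\bv t},\qquad R^w_n\le C\bv,\qquad\Lambda^w_n\le C\bv^2.
\end{equation}
The next lemma shows that a fixed share of the value is earned within a distance of order $\bv$ from $\cM$. Otherwise a short burst of extra leverage would earn more than $S$.

\begin{lemma}\label{le:targets}
Under \eqref{eq:large}, there are targets such that $m_i$ is non-decreasing in $i\in I$ and, with $a_i:=p_ie^{R^w_i}\psi(m_i)$,
\[
|m_i-\Lambda^w_i|\le C\bv\quad(i\in I),\qquad\sum_{i\in I}a_i\ge\frac S{2C_1}.
\]
\end{lemma}

\begin{proof}
For every $i$ with $\psi(\Lambda^w_i-C_1\bv)>0$, put $m_i=m(\Lambda^w_i-C_1\bv)$. These numbers are non-decreasing in $i$, and the corresponding $a_i$ sum to at least $S/C_1$. We discard two groups of indices.

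The first group consists of the indices with $t_i<1/\bv$. By \eqref{eq:size} and \eqref{eq:large}, they contribute at most $e^{1+\sqrt{C_1}}\psi(0)\le S/(4C_1)$.

To define the second, fix $h>0$ with $e^h\ge4C_1/c_1$ and put $w'=w+h\bv\,\one_{[0,1/\bv]}$. For $t_i\ge1/\bv$ we have $R^{w'}_i=R^w_i+h$ and
\[
\Lambda^{w'}_i=\Lambda^w_i+h\bv\,R^w(1/\bv)+\tfrac12h^2\bv\le\Lambda^w_i+C\bv.
\]
The second group consists of the indices with $t_i\ge1/\bv$ and $m_i\ge\Lambda_i^{w'}$. For them, $\psi(m_i)\le\psi(\Lambda^{w'}_i)$. By \eqref{eq:feasible} applied to $w'$, they contribute at most $e^{-h}S/c_1\le S/(4C_1)$.

Let $I$ be the set of remaining indices.
\end{proof}

\subsection{Recursive construction of the strategy}

We now restrict the investor to two decisions in each period. She uses the leverage $w_i$ for a market time $t\in[0,\Delta_i]$ of her choice and then holds the bond. If $i\in I$, she may also make a fair bet on the target $b_i$.

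Her value per unit of wealth, as a function of log-wealth, obeys the following recursion. Put
\[
\cP_i^tg(l):=e^{w_it}\,\EE\Big[g\big(l+(w_i+\tfrac12w_i^2)t+w_i\sqrt t\,\cN\big)\Big].
\]
Starting from $f_n=0$, define for $i=n,\dots,1$
\begin{align*}
g_i(l)&:=\begin{cases}\max\big\{f_i(l),\ \big(f_i(m_i)+p_i\psi(m_i)\big)\one_{\{l\le m_i\}}\big\},&i\in I,\\ f_i(l),&i\notin I,\end{cases}\\
f_{i-1}(l)&:=\sup_{0\le t\le\Delta_i}\cP_i^tg_i(l).
\end{align*}
All these functions are bounded, non-negative and non-increasing.

\begin{lemma}\label{le:verify}
We have $F(1)\ge f_0(0)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. We construct a $\QQ$-martingale $(Y_i)$ with $Y_0=1$ which is absorbed at $0$. Suppose that $Y_{i-1}=e^l>0$. The map $t\mapsto\cP^t_ig_i(l)$ is continuous for $t>0$. Hence we can choose a rational $t\in[0,\Delta_i]$, measurably in $l$, with $\cP_i^tg_i(l)\ge(1-\varepsilon)f_{i-1}(l)$.

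Use the leverage $w_i$ for the market time $t$, and call the resulting wealth $Y'$. By Lemma \ref{le:gauss},
\[
\EE[Y'g_i(\log Y')\mid\cF_{T_{i-1}}]=Y_{i-1}\cP^t_ig_i(l).
\]
If $g_i(\log Y')=f_i(\log Y')$, put $Y_i=Y'$. Otherwise $i\in I$ and $Y'\le b_i$, and we let $Y_i$ be the outcome of a fair bet on $b_i$. Reading $yf_i(\log y)$ as $0$ at $y=0$, we get
\[
\EE\Big[\one_{\{i\in I,\,Y_i\ge b_i\}}\,p_i\psi(m_i)b_i+Y_if_i(\log Y_i)\,\Big|\,\cF_{T_{i-1}}\Big]\ge(1-\varepsilon)Y_{i-1}f_{i-1}(\log Y_{i-1}).
\]
Iteration and (F1) give $F(1)\ge(1-\varepsilon)^nf_0(0)$.
\end{proof}

The function $g_i$ may jump at $m_i$. Below all remaining targets, however, a bet has a small cost, because the winner can wait in the bond until the original path would have caught up.

\begin{lemma}\label{le:regular}
Let $\kappa=4/\bv$ and $0\le i\le n$. If $m\le m_k$ for all $k\in I$ with $k>i$, then
\begin{equation}\label{eq:regular}
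f_i(l)\le e^{\kappa(m-l)}f_i(m)\qquad\text{for all }l\le m.
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction, the case $i=n$ being trivial. Suppose that $m\le m_k$ for all $k\in I$ with $k\ge i$, and that $f_i$ satisfies \eqref{eq:regular}. Then so does $g_i$, since the second term in its definition is constant on $(-\infty,m]$.

Fix $l\le m$. Let $L_t=l+(w_i+\frac12w_i^2)t+w_i\beta_t$, where $\beta$ is a Brownian motion, and let $\eta$ be the first time $L$ hits $m$. We have
\[
\EE\big[e^{w_it-\kappa(L_t-l)}\big]=\exp\big(tw_i(1-\kappa)(1-\kappa w_i/2)\big)\le1,
\]
because $\kappa<1$ and $w_i\ge2/\kappa$. So $e^{w_it-\kappa L_t}$ is a supermartingale. For $t\le\Delta_i$, the strong Markov property gives
\begin{align*}
\cP_i^tg_i(l)&=\EE\big[e^{w_i\eta}\,\cP_i^{t-\eta}g_i(m)\,\one_{\{\eta\le t\}}\big]+\EE\big[e^{w_it}g_i(L_t)\one_{\{\eta>t\}}\big]\\
&\le f_{i-1}(m)\,\EE\big[e^{w_i(\eta\wedge t)+\kappa(m-L_{\eta\wedge t})}\big]\le f_{i-1}(m)\,e^{\kappa(m-l)}.
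\end{align*}
Here we used $\cP_i^{t-\eta}g_i(m)\le f_{i-1}(m)$ and $g_i(m)\le f_{i-1}(m)$. It remains to take the supremum over $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:core}]
We evaluate the recursion along a randomly shifted path. Let $\cN_0,\dots,\cN_n$ be independent standard normal variables, and put
\[
L_0=\bv\,\cN_0,\qquad L_i=L_{i-1}+(w_i+\tfrac12w_i^2)\Delta_i+w_i\sqrt{\Delta_i}\,\cN_i,\qquad H=\EE[f_0(L_0)].
\]
All $m_i$ are non-negative. Lemma \ref{le:regular} with $m=0$, the monotonicity of $f_0$ and Lemma \ref{le:verify} therefore give
\begin{equation}\label{eq:H}
H\le\big(1+\EE[e^{-\kappa L_0}]\big)f_0(0)\le(1+e^8)F(1).
\end{equation}
From $f_{i-1}\ge\cP_i^{\Delta_i}g_i$ we get $e^{R^w_{i-1}}\EE[f_{i-1}(L_{i-1})]\ge e^{R^w_i}\EE[g_i(L_i)]$. Since $g_i\ge f_i$, this implies
\begin{equation}\label{eq:telescope}
H\ge e^{R^w_i}\EE[g_i(L_i)]\quad\text{for every }i,\qquad H\ge\sum_{i\in I}e^{R^w_i}\EE[(g_i-f_i)(L_i)].
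\end{equation}

Fix $i\in I$. The variable $L_i$ is normal, with mean $\Lambda^w_i+R^w_i$ and variance $\bv^2+2\Lambda^w_i$. By \eqref{eq:size} and Lemma \ref{le:targets}, its mean is within $C\bv$ of $m_i$ and its variance lies in $[\bv^2,C\bv^2]$. So its density is at least $c_2/\bv$ on $[m_i-2\bv,m_i]$. In particular $\PP(L_i\le m_i-\bv)\ge c_2$, and the first part of \eqref{eq:telescope} gives $e^{R^w_i}g_i(m_i-\bv)\le H/c_2$. Consequently
\[
0<a_i\le H/c_2\qquad\text{and}\qquad e^{R^w_i}f_i\le H/c_2\quad\text{on }[m_i-\bv,m_i].
\]

Let $l=m_i-\varepsilon\bv$ with $0\le\varepsilon\le1$. The targets are non-decreasing, so Lemma \ref{le:regular} applies with $m=m_i$ and yields $f_i(m_i)\ge(1-4\varepsilon)f_i(l)$. Thus
\[
e^{R^w_i}(g_i-f_i)(l)\ge a_i-4\varepsilon H/c_2.
\]
The right-hand side is at least $a_i/2$ for $\varepsilon\le\varepsilon_i:=c_2a_i/(8H)$, and $\varepsilon_i\le1/8$. The variable $L_i$ falls into $[m_i-\varepsilon_i\bv,m_i]$ with probability at least $c_2\varepsilon_i$. The second part of \eqref{eq:telescope} now gives $H\ge\sum_{i\in I}c_2\varepsilon_ia_i/2$, that is,
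\[
H^2\ge\frac{c_2^2}{16}\sum_{i\in I}a_i^2\ge\frac{c_2^2}{16\,n}\Big(\sum_{i\in I}a_i\Big)^2\ge\frac{c_2^2\,S^2}{64\,C_1^2\,n}.
\]
Together with \eqref{eq:H}, this proves the proposition.
\end{proof}

\section{Example for a staircase power utility}\label{se:example}

We now prove Theorem \ref{th:main}(ii). Let $\Theta>0$ and $\Delta=\Theta/n$. Choose the dates so that $t_i=i\Delta$ and $T_n=T$. For constant coefficients this means $T_i=iT/n$. Define $\delta\in(0,1/2)$, $\alpha$ and $\lambda$ by
\begin{equation}\label{eq:param}
\frac1\delta=2+\frac2{\sqrt\Delta},\qquad\alpha=1-\delta,\qquad\lambda=\exp\Big(-\frac{\alpha\Delta}{2\delta}\Big)=e^{-\sqrt\Delta-\Delta/2}.
\end{equation}
The horizon has the truncated geometric law $p_i=\lambda^i/\Sigma$, where $\Sigma=\sum_{i=1}^n\lambda^i$.

Let $M=\lceil\Theta/(2\delta)+\sqrt\Theta\,\rceil$ and $b_k=e^{k/\delta}$. Put $u_0=0$ and $u_k=b_k^\alpha$ for $k\ge1$. The utility is the following sum of $M$ call spreads:
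\[
U(y):=\sum_{k=1}^M(u_k-u_{k-1})\min\big\{(2y/b_k-1)^+,1\big\}.
\]
With the staircase $U_0(y):=\sum_{k=1}^M(u_k-u_{k-1})\one_{\{y\ge b_k\}}$, we have $U_0(y)\le U(y)\le U_0(2y)$.

The parameters are chosen so that all $n$ dates contribute equally to the value of the Merton strategy for $y^\alpha$. For the true utility, the investor can pass through each of the roughly $\sqrt n$ steps, or rest on steps for roughly $\sqrt n$ dates. The next result shows that she cannot do substantially better.

\begin{proposition}\label{pr:example}
Let $r=0$. Then, for all $K\ge1$,
\[
\Sigma\,V_\tau(1,U^c)\ge\frac n9\qquad\text{and}\qquad\Sigma\,V_\tau(K,U)\le12\Big(M+\frac1{2\delta}\Big)K.
\]
\end{proposition}

\begin{proof}
For $y\in[b_{k-1},b_k]$ and $1\le k\le M$, concavity gives $U^c(y)\ge yb_k^{-\delta}\ge e^{-1}y^\alpha$. Let $X$ be the wealth process with the constant profile $1/\delta$. With $G_i=\int_0^{T_i}\theta\cdot dW$, we have
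\[
\delta\log X_i=G_i+t_i-\frac{t_i}{2\delta},\qquad
\lambda^iX_i^\alpha=\exp\Big(\frac\alpha\delta G_i-\frac{\alpha^2t_i}{2\delta^2}\Big).
\]
Under the probability measure with density $\lambda^iX_i^\alpha$, the variable $\delta\log X_i$ is normal with mean $t_i/(2\delta)$ and variance $t_i$. It lies in $[0,M]$ with probability at least $\Phi(1)-\frac12>\frac13$. Hence $\lambda^i\EE[U^c(X_i)]\ge1/(3e)>1/9$ for every $i$, which is the first claim.

For the second claim we use the function
\[
\Psi(y):=\frac{y^\alpha}{2\delta}+\sum_{k=1}^M\phi_k(y),\qquad\phi_k(y):=\min\big\{y^\alpha,\ b_k^{\alpha-1/2}y^{1/2}\big\}.
\]
Note that $\phi_k(y)=b_k^{\alpha-1/2}y^{1/2}\in[u_k,y^\alpha]$ for $y\ge b_k$. In particular $\Psi\ge U_0$. We show that every wealth process $P$ satisfies
\begin{equation}\label{eq:super}
\lambda\,\EE[\Psi(P_{i+1})\mid\cF_{T_i}]\le\Psi(P_i)-\tfrac16U_0(P_i).
\end{equation}
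This is trivial on $\{P_i=0\}$. Otherwise put $y=P_i$, $L=P_{i+1}/y$ and $d_\gamma=1-\lambda\EE[L^\gamma\mid\cF_{T_i}]$. Lemma \ref{le:hellinger}, applied conditionally, gives
\[
d_\alpha\ge0,\qquad d_{1/2}\ge0,\qquad\frac{d_\alpha}{2\delta}+d_{1/2}\ge\frac16.
\]
By the first two inequalities, every summand $\phi$ of $\Psi$ satisfies $\lambda\EE[\phi(yL)\mid\cF_{T_i}]\le\phi(y)$. This proves \eqref{eq:super} if $U_0(y)=0$. If $U_0(y)=u_k$ with $k\ge1$, then $y\ge b_k$, and the first summand and $\phi_k$ together decrease by at least
\[
\frac{y^\alpha}{2\delta}\,d_\alpha+\phi_k(y)\,d_{1/2}\ge\frac{u_k}6.
\]
So \eqref{eq:super} holds in this case too.

Summing \eqref{eq:super}, and using $\Psi\ge U_0$ at the last date, we get
\[
\sum_{i=1}^n\lambda^i\EE[U_0(P_i)]\le6\Psi(P_0)\le6\Big(M+\frac1{2\delta}\Big)P_0^\alpha.
\]
The claim follows from $V_\tau(K,U)\le V_\tau(2K,U_0)$ and $(2K)^\alpha\le2K$.
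\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
By \eqref{eq:param}, $1/(2\delta)=1+\sqrt{n/\Theta}$. Hence
\[
M+\frac1{2\delta}\le\big(2+\Theta+2\Theta^{1/2}+\Theta^{-1/2}\big)\sqrt n.
\]
Proposition \ref{pr:example} and (F2) give the inequality with $1/c=108\,(2+\Theta+2\Theta^{1/2}+\Theta^{-1/2})$. Finally, $V_\tau(K,U)>0$ because a lognormal wealth exceeds $b_1$ with positive probability.
\end{proof}

The assumption $\Theta>0$ cannot be dropped. If $\Theta=\varrho=0$, then $V_\tau(x,U^c)=U^c(x)$ by Jensen's inequality, and one bet between the contact points adjacent to $x$ earns the same value for $U$. By (F2), $\Gamma_n\le e^\varrho$ whenever $\Theta=0$.

\section{Optimal investment with a stochastic market price of risk}\label{se:stoch}

Lemma \ref{le:targets} uses the fact that more leverage always buys more expected return. The following market does not allow this.

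\begin{theorem}\label{th:stoch}
There is a complete market with $d=1$, $r=0$ and a progressively measurable $\theta$ with values in $\{0,1\}$, in which $\Gamma_n=\Gamma'_n=n$ for every $n$. The lower bound is approached by utilities consisting of a single call spread.
\end{theorem}

\begin{proof}
Take one stock with volatility $1$ and drift $\theta$, so that $Z=\exp(\int\theta\,dW+\frac12\int\theta^2du)$. Let $e_j=(1-2^{-j})T$. On $(e_{j-1},e_j]$, put $\theta=1$ until $Z_u/Z_{e_{j-1}}$ reaches $j+1$, and $\theta=0$ afterwards. Then $Z_{e_j}\le(j+1)!$. The events $A_j=\{Z_{e_j}=(j+1)!\}$ are decreasing and have positive probability. By Lemma \ref{le:easy}, only the lower bound needs a proof.

Fix $k\ge2$ and put
\[
T_i=e_{k+i},\qquad z_i=(k+i+1)!,\qquad p_i=\frac1{\Sigma z_i},\qquad\Sigma=\sum_{i=1}^n\frac1{z_i}.
\]
Let $U(y)=\min\{(1+k(y-1))^+,1\}$, so that $U^c(y)=\min\{y,1\}$.

The wealth process $X_u=\QQ(A_{k+n}\mid\cF_u)$ has capital $x=\QQ(A_{k+n})>0$ and is bounded by $1$. Moreover, $X_i$ vanishes outside $A_{k+i}$. Hence $\EE[U^c(X_i)]=\EE^\QQ[Z_iX_i]=z_ix$, and so $\Sigma\,V_\tau(x,U^c)\ge nx$.

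Now let $P$ have capital $Kx$, and let $\chi$ be the first index $i\ge1$ with $P_i\ge1-1/k$. Then $U(P_i)\le\one_{\{\chi\le i\}}$. We also have $\PP(\chi=j)\le z_j\QQ(\chi=j)$ and $\sum_{i\ge j}z_i^{-1}\le z_j^{-1}/(1-1/k)$. Therefore
\[
\Sigma\,\EE[U(P_\tau)]\le\sum_{j=1}^n\PP(\chi=j)\sum_{i\ge j}\frac1{z_i}\le\frac{\QQ(\chi\le n)}{1-1/k}\le\frac{Kx}{(1-1/k)^2},
\]
where the last step is the maximal inequality for supermartingales. Thus $\Gamma_n$ and $\Gamma_n'$ are at least $n(1-1/k)^2$, and we let $k\to\infty$.
\end{proof}

\section{Conclusion}\label{se:concl}

We quantified the failure of concavification under an independent time horizon with $n$ possible values. In every fixed market with bounded deterministic coefficients, a non-negative interest rate and $\Theta>0$, the worst-case gap is of exact order $\sqrt n$, in capital as well as in utility. In particular, no bound holds uniformly over all utilities and all horizon distributions. With a bounded stochastic market price of risk, the worst-case gap can equal $n$.

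Our constants are not sharp, and the example of Section \ref{se:example} uses a number of call spreads that grows with $n$, with very widely spaced strikes. It would be interesting to know whether $\Gamma_n/\sqrt n$ converges, and whether the constant in Theorem \ref{th:main}(i) can be chosen independently of $\Theta$.

\section{Appendix}

\begin{lemma}\label{le:gauss}
Let $r=0$, let $w$ be a profile, and put $R=R^w(t(u))$ and $\Lambda=\Lambda^w(t(u))$. For measurable $g\ge0$,
\[
\EE[X^w_u\,g(\log X^w_u)]=e^R\,\EE\big[g(\Lambda+R+\sqrt{2\Lambda}\,\cN)\big].
\]
In particular, $\EE[X^w_u\one_{\{\log X^w_u\le\Lambda\}}]\ge e^R\,\Phi(-\sqrt{t(u)})$.
\end{lemma}

\begin{proof}
Under $\PP$ we have $\log X^w_u=G+R-\Lambda$, where $G$ is centred normal with variance $2\Lambda$. The density $e^{G-\Lambda}$ shifts the mean of $G$ to $2\Lambda$. The last assertion follows from $R\le\sqrt{2\Lambda\,t(u)}$.
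\end{proof}

The next lemma says that a one-period return cannot be nearly optimal for both $y^\alpha$ and $y^{1/2}$.

\begin{lemma}\label{le:hellinger}
Let $\delta,\alpha,\lambda$ be given by \eqref{eq:param}. Let $G$ be centred normal with variance $\Delta$, and let $L\ge0$ satisfy $\EE[e^{-G-\Delta/2}L]\le1$. Then the numbers $d_\gamma=1-\lambda\EE[L^\gamma]$ are non-negative for $\gamma\in\{1/2,\alpha\}$, and $d_\alpha/(2\delta)+d_{1/2}\ge1/6$.
\end{lemma}

\begin{proof}
Put $q=e^{-G-\Delta/2}L$, $\nu_\gamma=\gamma/(1-\gamma)$ and $q_\gamma=\exp(\nu_\gamma G-\nu_\gamma^2\Delta/2)$. Then $\EE[q]\le1=\EE[q_\gamma]$. A direct computation gives $L^\gamma=e^{\nu_\gamma\Delta/2}q^\gamma q_\gamma^{1-\gamma}$. Since $\lambda=e^{-\nu_\alpha\Delta/2}$ and $\nu_\gamma\le\nu_\alpha$,
\[
d_\gamma\ge\EE\big[\gamma q+(1-\gamma)q_\gamma-q^\gamma q_\gamma^{1-\gamma}\big]\ge(1-\gamma)\,\big\|\sqrt q-\sqrt{q_\gamma}\big\|_2^2.
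\]
The last step is the refined Young inequality of Kittaneh and Manasrah \cite{KM}. It is the arithmetic-geometric mean inequality $(2\gamma-1)q+2(1-\gamma)\sqrt{qq_\gamma}\ge q^\gamma q_\gamma^{1-\gamma}$. By the triangle inequality and $\nu_\alpha-\nu_{1/2}=2/\sqrt\Delta$,
\[
\frac{d_\alpha}{2\delta}+d_{1/2}\ge\frac14\big\|\sqrt{q_\alpha}-\sqrt{q_{1/2}}\big\|_2^2
=\frac12\Big(1-e^{-(\nu_\alpha-\nu_{1/2})^2\Delta/8}\Big)=\frac{1-e^{-1/2}}2>\frac16.\qedhere
\]
\end{proof}

\end{document}
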